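# α-Rank Finds Equilibria in Games with Rich Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

α-Rank was designed to replace equilibrium analysis, and it serves as a training target in general-sum, many-player games. Its known links to Nash equilibria concern supports, and say little about how its highly ranked strategies play. We study games in which each player privately observes one of $n$ types, such as Kuhn poker with an $n$-card deck. For any number of players, arbitrary bounded payoffs and any ranking intensity, we prove that as $n$ grows α-Rank concentrates on approximate logit equilibria, with one rationality parameter per player. In symmetric two-player zero-sum games we identify this parameter. Increasing α traces the logit path, and at $\alpha=\infty$ the α-Rank distribution becomes an approximate Nash equilibrium, although it depends only on who beats whom. Its worst-case exploitability is $\Theta(1/\sqrt{\log n})$. If types do not affect payoffs, it selects the maximum-entropy Nash equilibrium. Convergence to Nash can fail completely with separate populations or with public types: in both cases α-Rank can converge to uniformly random play.

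## 1 Introduction

A multiagent training method needs a target. In two-player zero-sum games, Policy-Space Response Oracles (PSRO) can aim at a Nash equilibrium (Lanctot et al., 2017). For general games, Muller et al. (2020) proposed aiming at α-Rank (Omidshafiei et al., 2019), the stationary distribution of an evolutionary process on pure strategies. They introduced a preference-based best response (PBR) oracle for this purpose, and tested α-Rank-based training on poker with two to five players.

This raises the question of what an agent gains by reaching the target. Their poker experiments measure distance from Nash equilibrium, whereas their theory concerns the sink components of the response graph. They connect the two concepts through support inclusions in symmetric zero-sum games, and leave the relationship in general games open. There are reasons to expect little more. At infinite ranking intensity α-Rank ignores the sizes of payoffs, on which mixed equilibria depend. It was also built to describe cycles that equilibria miss.

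We show that rich private information changes this picture. In every general-sum, many-player game with sufficiently many private types, almost all of the α-Rank mass lies on approximate logit equilibria. We assume no potential function, no stability of any dynamics, and no continuity in the types. For single-population zero-sum games we prove convergence to Nash and find the exact order of the worst-case error. We then show that a standard entropy-regularized oracle reproduces the behavior of α-Rank at moderate ranking intensities. Finally, two counterexamples show that convergence to Nash relies on both the shared population and the privacy of the types.

## 2 Preliminaries

**Games.** There are $K\ge2$ players. Player $k$ observes a type $t_k\in[n]$ and chooses a plan from a set $\mathcal A_k$, where $2\le|\mathcal A_k|\le A$. A pure strategy assigns a plan to each type, so $S^k=\mathcal A_k^n$. Payoffs are
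$$
M^k(s)=n^{-K}\sum_{t\in[n]^K}g^k\big(t;s^1_{t_1},\dots,s^K_{t_K}\big),\qquad |g^k|\le1 .
$$
We call this an *$n$-type game*. The functions $g^k$ are otherwise arbitrary and may depend on $n$. Correlated deals with probabilities $O(n^{-K})$ can be absorbed into $g^k$ by rescaling. This covers $K$-player Kuhn poker with $n$ cards, where a plan specifies all betting decisions for one card.

A *policy* $x=(x_t)_{t\in[n]}$ gives a distribution over plans for each type. We also view it as the distribution $x(z)=\prod_t x_t(z_t)$ over pure strategies. For an array $f=(f_t(a))$, put
$$
\langle x,f\rangle=\frac1n\sum_{t,a}x_t(a)f_t(a),\qquad \|x-x'\|=\frac1n\sum_t\|x_t-x'_t\|_1 .
$$
The entropy $H(x)$ and divergence $\mathrm{KL}(x\|x')$ are likewise averaged over types. Logarithms are natural.

For $y\in S^{-k}$, let $h^{jk}(y)$ be the array whose $(t,a)$ entry is the average of $g^j$ over the other players' types, when they follow $y$ and player $k$ has type $t$ and plan $a$. Then $M^j(x,y)=\langle x,h^{jk}(y)\rangle$. The *tests* for player $k$ are all these arrays, together with the plan indicators $f_t(a)=\mathbf 1[a=a_0]$. Define
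$$
d(x,x')=\max_{\text{tests }f}|\langle x-x',f\rangle|\le\|x-x'\| .
$$
Policies that are close in $d$ use each plan about equally often, and give every player nearly the same payoff against all opponents.

**Logit equilibria.** Let $L(f)$ be the policy with $L(f)_t(a)\propto e^{f_t(a)}$. With $h=h^{kk}(y)$, the *logit response* to $y$ at rationality $\beta$ is $L(\beta h)$. It maximizes $\beta\langle x,h\rangle+H(x)$, so it is a $(\log A)/\beta$-best response. The next definition is an approximate form of the logit equilibrium of McKelvey and Palfrey (1995), with player-specific rationalities (see Rogers et al., 2009).

**Definition 1.** A pure profile $s$ is an *$\varepsilon$-logit equilibrium* with rationalities $\beta_1,\dots,\beta_K\in[0,\infty]$ if, for each $k$, one of the following holds:

- $\beta_k<\infty$ and $d\big(s^k,L(\beta_kh^{kk}(s^{-k}))\big)\le\varepsilon$;
- $\beta_k=\infty$ and $s^k$ is an $\varepsilon$-best response to $s^{-k}$.

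**α-Rank.** Fix a population size $m\ge2$, and let $D_k(z;s)=M^k(z,s^{-k})-M^k(s)$. For $z\ne s^k$, the *multi-population* chain moves from $s$ to $(z,s^{-k})$ with probability $\kappa\rho(D_k(z;s))$. Here $\kappa$ is a normalizing constant and
$$
\rho(D)=\frac{1-e^{-\alpha D}}{1-e^{-m\alpha D}}=\Big(\sum_{i=0}^{m-1}e^{-i\alpha D}\Big)^{-1}.
$$
The α-Rank distribution $\pi$ is its stationary distribution. At $\alpha=\infty$, $\rho$ equals $1$, $1/m$ or $0$ according as $D$ is positive, zero or negative. The limiting α-Rank distribution is stationary for this limiting chain, and stationarity is all we use.

For symmetric two-player games, the *single-population* chain has one strategy $s$ as its state. As in Muller et al. (2020), a mutant $z$ is judged by $M^1(z,s)-M^2(z,s)$. The chain therefore depends only on the zero-sum part $u=(M^1-M^2)/2$, and we take $M^1=u=-M^2$. We drop player indices, write $u(x,y)=\langle x,h(y)\rangle$ and $D(z;s)=u(z,s)$, and replace $\alpha$ by $2\alpha$ in $\rho$. Definition 1 is applied to the profile $(s,s)$. The *exploitability* of a mixed strategy $x$ is $\operatorname{Expl}(x)=\max_z u(z,x)$, which is half the NashConv of $(x,x)$.

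The *scaled intensity* is $\lambda=(m-1)\alpha/n$ for multiple populations and $\lambda=2(m-1)\alpha/n$ for one. Comparing the sum that defines $\rho$ with its largest term gives
$$
\tfrac1m\min\{1,e^{\lambda nD}\}\le\rho(D)\le\min\{1,e^{\lambda nD}\}. \tag{1}
$$
For $\lambda=\infty$, the minimum means $\mathbf 1[D\ge0]$. Throughout, $K$, $A$ and $m$ are fixed, and implicit constants may depend on them.

## 3 α-Rank and the PBR Score

Our starting point is an identity valid in all finite games. Define
$$
R_k(s)=\sum_{z\in S^k}\rho(D_k(z;s)),\qquad w_k(z)=\mathbb E_{s\sim\pi}\,\rho(D_k(z;s)).
$$
At $\alpha=\infty$, apart from ties, $R_k(s)$ counts the better responses of player $k$, and $w_k(z)$ is the PBR score of Muller et al. (2020).

**Lemma 1.** *For every player $k$ and every $z\in S^k$,*
$$
\sum_{s:\,s^k=z}\pi(s)R_k(s)=w_k(z)\le1 .
$$
*In the single-population case, $\pi(z)=w(z)/R(z)$.*

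Consider a class of strategies that behave alike. By Lemma 1, it can carry appreciable mass only if its members are about as numerous as the strategies that improve on them. With many types, both counts are exponentials of entropies. The class must then have nearly the largest entropy available at its payoff level, which is the defining property of a logit response.

## 4 Equilibrium Theory for α-Rank

Table 1 lists the results. All proofs are in Appendix A.

| Populations | Game | Types | α-Rank for large $n$ |
|---|---|---|---|
| Multiple | $K$-player general-sum | Private | Logit equilibria (Theorem 1) |
| Single | Zero-sum, fixed $\lambda<\infty$ | Private | Logit equilibrium with rationality $\lambda$ (Theorem 2) |
| Single | Zero-sum, $\alpha=\infty$ | Private | Nash, with worst-case error $\Theta(1/\sqrt{\log n})$ (Theorem 2, Proposition 2) |
| Multiple | Zero-sum, $\alpha=\infty$ | Private | Can be uniform play (Proposition 3) |
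| Single | Zero-sum matrix game, no pure equilibrium | Public | Uniform play (Proposition 4) |

*Table 1: Summary of results.*

### 4.1 General-Sum, Many-Player Games

**Theorem 1.** *There is $n_0(K,A,m)$ such that the following holds for every $n\ge n_0$, every $n$-type game and every $\alpha\in[0,\infty]$, with one or multiple populations. With probability at least $1-e^{-n^{3/4}}$, a draw from $\pi$ is an $n^{-1/10}$-logit equilibrium. If $\lambda\le n^{1/10}$, its rationalities can be taken in $[0,\lambda]$.*

The rationalities may depend on the draw. The chain may still have large cycles, but it spends almost all its time near logit equilibria.

Theorem 1 gives a link to Nash equilibria in general games. A logit response is optimal among the policies that have at least its entropy. Replace each $s^k$ having $\beta_k<\infty$ by its nearby logit response. Each replacement changes payoffs by at most $n^{-1/10}$. The result is therefore a $2Kn^{-1/10}$-Nash equilibrium of the game in which every player must keep at least their present entropy.

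These entropy levels also constrain one another.

**Proposition 1.** *For multiple populations and $\alpha=\infty$, the rationalities in Theorem 1 can be chosen so that the following also holds, outside a further event of probability at most $e^{-n^{3/4}}$. If all rationalities are finite, the two largest entropies among the $K$ logit responses differ by at most $n^{-1/5}$.*

In a two-player game, then, either someone nearly best-responds or both players have nearly the same entropy.

### 4.2 Convergence to Nash

Without private information, α-Rank and Nash can disagree in the simplest games.

**Example 1.** Consider rock–paper–scissors with unequal stakes:
$$
G_0=\frac12\begin{pmatrix}0&-1&1\\1&0&-2\\-1&2&0\end{pmatrix}.
$$
The unique Nash equilibrium is $(\frac12,\frac14,\frac14)$. The response graph is a 3-cycle, so single-population α-Rank at $\alpha=\infty$ is $(\frac13,\frac13,\frac13)$.

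Private information removes this disagreement. For each finite $\beta\ge0$, a symmetric zero-sum game has a unique policy $x_\beta$ satisfying $x_\beta=L(\beta h(x_\beta))$; Appendix A.4 recalls why. These policies form the *logit path*.

**Theorem 2.** *Let $\pi$ be the single-population α-Rank distribution of a symmetric zero-sum $n$-type game, where $n\ge n_0(A,m)$. Put $\beta_*=\sqrt{\log n/(600\log A)}$. With probability at least $1-e^{-n^{1/60}}$, a draw $s\sim\pi$ satisfies the following.*

1. *If $\lambda\le\beta_*$, then $d(s,x_\lambda)\le n^{-1/250}$.*
2. *If $\lambda>\beta_*$, and in particular if $\alpha=\infty$, then*
$$
\operatorname{Expl}(s)\le\frac{25(\log A)^{3/2}}{\sqrt{\log n}} .
$$

*In the second case, $\operatorname{Expl}(\pi)$ obeys the same bound.*

The proof uses the equality in Lemma 1. Later points of the logit path beat earlier ones, so strategies near later points have high PBR scores whenever earlier points carry mass. An exact identity shows that these strategies also have a sizeable total value of $1/R$. The cumulative mass must therefore grow geometrically along the path.

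Any two-player zero-sum $n$-type game becomes symmetric when seats are assigned by a fair coin, with a plan specifying play in both seats. Exploitability in the new game is half of NashConv in the original. Hence single-population α-Rank at $\alpha=\infty$ solves two-player Kuhn poker in the limit of a large deck.

The dependence on $n$ is optimal.

**Proposition 2.** *There is $c>0$ such that, for all large $n$, some symmetric zero-sum $n$-type game with $A=12$ has $\operatorname{Expl}(\pi)\ge c/\sqrt{\log n}$, where $\pi$ is single-population α-Rank at $\alpha=\infty$.*

We can also identify the selected equilibrium when types serve only as private randomness. Let $G$ be a fixed antisymmetric matrix with entries in $[-1,1]$, and let $p(s)$ be the vector of action frequencies of $s$. The *private extension* of $G$ has payoff $u(z,s)=p(z)^\top Gp(s)$.

**Corollary 1.** *Under single-population α-Rank at $\alpha=\infty$ in the private extension of $G$, $p(s)$ converges in probability to the maximum-entropy Nash equilibrium of $G$.*

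This is the distribution used by Nash averaging (Balduzzi et al., 2018). In Example 1, giving the players private signals moves α-Rank to $(\frac12,\frac14,\frac14)$.

**Consequence for training.** Muller et al. (2020) show that ordinary best responses can fail to recover the support of α-Rank. Its payoffs and plan frequencies can nevertheless be reproduced with the objective of maximum-entropy reinforcement learning.

**Corollary 2.** *In the first case of Theorem 2, run PSRO from the uniform policy, with the uniform meta-solver and the oracle $y\mapsto L(\lambda h(y))$. Let $y_T$ be the average of the first $T$ policies, and identify $\pi$ with its mean policy. Then*
$$
d(y_T,\pi)\le2\lambda\sqrt{(1+\log T)/T}+2n^{-1/250}.
$$

### 4.3 Separate Populations and Public Information

Theorem 1 permits rationality zero. This cannot be excluded, even in a zero-sum game with an obviously profitable action.

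**Proposition 3.** *Let $n$ be odd. Give the two players plans $(a,b)\in\{\pm1\}^2$ and $(c,c')\in\{\pm1\}^2$, with $g^1=-g^2=(ac+b)/2$. Under multi-population α-Rank at $\alpha=\infty$, the averages $\bar a,\bar b,\bar c$ over types converge in probability to zero.*

Player 1 thus makes the strictly dominated choice $b=-1$ about half the time, and NashConv tends to $1/2$. With random seats and one population, NashConv in the same game tends to zero by Theorem 2.

Privacy matters as well. In the *public extension* of $G$, both players see the same uniform signal, so $u(z,s)=\frac1n\sum_tG(z_t,s_t)$. These deals have probability $1/n$ and fall outside our model.

**Proposition 4.** *Suppose that $G$ has no pure equilibrium. Under single-population α-Rank in its public extension, $p(s)$ converges in probability to the uniform distribution, uniformly in $\alpha$.*

## 5 Related Work

We first discuss work on α-Rank, and then the ideas from game theory and evolution that underlie our results.

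α-Rank builds on the dynamical view of games of Papadimitriou and Piliouras (2019) and on rare-mutation chains (Fudenberg and Imhof, 2006; Veller and Hayward, 2016). The closest earlier results are the support inclusions of Muller et al. (2020). Biggar and Shames (2024) relate the sink component of a zero-sum game to its equilibria and its replicator attractor. Biggar and Papadimitriou (2025) show that sinks and attractors need not correspond in general games. These works describe sets of profiles, while we locate the stationary mass within those sets. Rowland et al. (2019) and Yang et al. (2020) study the estimation and computation of α-Rank. Pieroth and Bichler (2022) treat Bayesian games by aggregating α-Rank over realized type profiles. We apply the original definition to type-contingent strategies.

Classical purification theorems show that private information allows pure strategies to reproduce mixed equilibria (Harsanyi, 1973; Milgrom and Weber, 1985). Theorem 2 shows that an ordinal evolutionary process selects such strategies. Brandl and Brandt (2024) obtain approximate zero-sum equilibria from a different process, an urn whose composition represents the mixture. The balance between fitness and the entropy of sequences is known in population genetics as free fitness (Iwasa, 1988; Sella and Hirsh, 2005). There a fixed fitness landscape gives an explicit Gibbs distribution, whereas our chains are generally irreversible. The intuition of Section 3 is that of Gibbs conditioning (Csiszár, 1984).

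Our proofs borrow Maurey's sampling argument (Pisier, 1981) and a blocking argument for Rademacher sums (Montgomery-Smith, 1990). The iteration in Corollary 2 is smooth fictitious play, which we analyze with its usual Lyapunov function (Hofbauer and Sandholm, 2002). The new content of that corollary is that its limit agrees with α-Rank.

## 6 Discussion

With rich private information, α-Rank prescribes entropy-constrained equilibrium play in general games. With one population and infinite intensity, it prescribes Nash play in zero-sum games. The choice between shared and separate populations can therefore decide whether the training target is nearly optimal or no better than random.

These results are asymptotic and give no useful numerical bound for three-card Kuhn poker. They concern the stationary distribution of the underlying game, and do not address mixing times or the meta-games formed during training. They do not cover Leduc poker with a growing deck, where plans also depend on a public card. For multiple populations, we have constrained the rationalities without determining them. Finding their values is the main question left open.

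## Appendix A: Proofs

Throughout, $n$ is sufficiently large. We write $C(p)=e^{nH(p)+O(\log n)}$ for the number of length-$n$ sequences with frequency vector $p$.

### A.1 Proof of Lemma 1

Only moves of player $k$ enter or leave the set $\{s:s^k=z\}$. Equate the stationary flows out of and into this set, and divide by $\kappa$. Adding $\rho(0)\,\pi(s^k=z)$ to both sides gives the identity. The inequality holds because $\rho\le1$. ∎

### A.2 Proof of Theorem 1

Put $\varepsilon=n^{-1/10}$, $B=2(\log A)/\varepsilon$ and $\eta=\sqrt{2/n}$. Fix a player $k$. In the single-population case, read both $s^k$ and $s^{-k}$ as $s$.

**Step 1: a small net.** For arrays, write $\|f\|_*=\frac1n\sum_t\max_a|f_t(a)|$. Let $r=\lceil n^{7/10}\rceil$ and $\delta=\sqrt{2\log(2A)/r}$.

Each $h^{jk}(y)$ is an average over the opponents' type profiles. Replace this by the average over $r$ independently sampled type profiles. By Hoeffding's maximal inequality, the expected error in $\|\cdot\|_*$ is at most $\delta$, so some sample achieves that error. The sampled array is determined by $j$ and by $r$ lists of opposing types and plans.

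Let $\mathcal N$ consist of all possible sampled arrays and the plan indicators. Its members have entries in $[-1,1]$, every test is within $\delta$ of a member, and
$$
|\mathcal N|\le K(nA)^{(K-1)r}+A=e^{O(n^{7/10}\log n)}.
$$
Replacing a test by its approximation changes $\langle z-x,f\rangle$ by at most $2\delta$. Hoeffding's inequality therefore gives, for every policy $x$,
$$
\Pr_{z\sim x}\big[d(z,x)>\varepsilon/2\big]\le2|\mathcal N|e^{-n(\varepsilon/2-2\delta)^2/2}\le e^{-n^{4/5}/9}. \tag{2}
$$

Let $\mathcal F=\{\gamma f:f\in\mathcal N,\ \gamma\in\delta\mathbb Z\cap[0,B]\}$, so that $|\mathcal F|=e^{O(n^{7/10}\log n)}$. For every $h=h^{kk}(y)$ and $\beta\in[0,B]$, some $f\in\mathcal F$ has $\|\beta h-f\|_*\le2B\delta=O(n^{-1/4})$. Changing the arguments of a softmax by at most $\zeta$ changes each log-probability by at most $2\zeta$, and changes the distribution by at most $2\zeta$ in $\ell_1$. Applying this to each type gives
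$$
\|L(\beta h)-L(f)\|=O(n^{-1/4}),\qquad L(\beta h)(z)\le e^{O(n^{3/4})}L(f)(z)\quad\text{for all }z. \tag{3}
$$

**Step 2: counting better responses.** Fix $s$. Write $h=h^{kk}(s^{-k})$, $v=\langle s^k,h\rangle$ and $\varphi(\beta)=\langle L(\beta h),h\rangle$. The function $\varphi$ is continuous and nondecreasing.

Call $k$ *saturated* at $s$ if $\lambda>B$ and $\varphi(B)<v+\eta$. A saturated player has regret at most $(\log A)/B+\eta\le\varepsilon$, and receives rationality $\infty$. Since $B>n^{1/10}$, saturation is impossible when $\lambda\le n^{1/10}$.

For an unsaturated player, choose the rationality $\beta$ as follows.

- (i) If some $\beta\in[0,\min\{\lambda,B\}]$ has $\varphi(\beta)\ge v+\eta$, take the smallest such $\beta$.
- (ii) Otherwise $\lambda\le B$ and $\varphi(\lambda)<v+\eta$. Take $\beta=\lambda$.

Let $x=L(\beta h)$ and $D(z)=\langle z,h\rangle-v$. Since $x(s^k)=x(z)e^{-\beta nD(z)}$ for every $z$,
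$$
R_k(s)\,x(s^k)=\mathbb E_{z\sim x}\big[\rho(D)e^{-\beta nD}\big].
$$
The variance of $D$ is at most $1/n$, so $|D-\mathbb ED|<\eta$ with probability at least $1/2$. Consider this event. In case (i) we have $D>0$, and either $\beta=0$, or $\mathbb ED=\eta$ and hence $D<2\eta$. In case (ii) we have $D<2\eta$, and (1) gives $\rho(D)e^{-\lambda nD}\ge\frac1m\min\{e^{-\lambda nD},1\}$. In both cases,
$$
R_k(s)\,x(s^k)\ge\frac{e^{-2Bn\eta}}{2m}=e^{-O(n^{3/5})}. \tag{4}
$$

**Step 3: stationarity.** Let $\mathcal B$ be the set of profiles at which $k$ is unsaturated and $d(s^k,x)>\varepsilon$. Define
$$
F(z)=\sum_{f\in\mathcal F}L(f)(z)\,\mathbf 1\big[d(z,L(f))>\varepsilon/2\big].
$$
For $s\in\mathcal B$, the array $f$ supplied by (3) has $d(s^k,L(f))>\varepsilon/2$. By (3) and (4), $R_k(s)F(s^k)\ge e^{-O(n^{3/4})}$. Lemma 1 and (2) now give
$$
\pi(\mathcal B)\le e^{O(n^{3/4})}\,\mathbb E_\pi\big[R_k(s)F(s^k)\big]\le e^{O(n^{3/4})}\sum_zF(z)\le e^{O(n^{3/4})-n^{4/5}/9}.
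$$
A union bound over the players completes the proof. ∎

### A.3 Proof of Proposition 1

Let $N_k(s)$ be the number of strictly better responses of player $k$ at $s$.

**Lemma 2.** *For multiple populations and $\alpha=\infty$, any sets $Z_j\subseteq S^j$ and any $N>0$,*
$$
\pi\big(s^j\in Z_j\text{ for all }j\ne k,\ N_k(s)\ge N\big)\le\frac1N\sum_{j\ne k}|Z_j| .
$$

*Proof.* By rounding up, assume that $N$ is an integer. For $y\in\prod_{j\ne k}Z_j$, let $E_y=\{s:s^{-k}=y,\ N_k(s)\ge N\}$. From any state of $E_y$, each of the top $N$ replies to $y$ is a strict improvement and leads outside $E_y$. The flow out of $E_y$ is thus at least $\kappa N\pi(E_y)$.

A move of player $k$ never increases $N_k$. Every entry into $E_y$ therefore occurs when some $j\ne k$ adopts a strategy in $Z_j$. The total flow of adoptions of any one strategy is at most $\kappa$. Summing over the disjoint sets $E_y$ proves the lemma. ∎

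Use the rationalities chosen in Appendix A.2. As $\lambda=\infty$, every unsaturated player $k$ falls under case (i). Write $H_k$ for the entropy of that player's logit response $x$. Then
$$
\log x(s^k)=-nH_k-\beta n(\varphi(\beta)-v)=-nH_k-\beta n\eta .
$$
In case (i), the proof of (4) counted only strict improvements. Hence $N_k(s)\ge e^{nH_k-O(n^{3/5})}$.

Let $Z_j(\theta)$ be the set of strategies $s^j$ occurring in profiles where $j$ is unsaturated and $H_j\le\theta$. By the display and (3), each has probability at least $e^{-n\theta-O(n^{3/4})}$ under some $L(f)$ with $f$ in player $j$'s net $\mathcal F$. Thus $|Z_j(\theta)|\le e^{n\theta+O(n^{3/4})}$.

Suppose that nobody is saturated and that $H_k>\max_{j\ne k}H_j+n^{-1/5}$. Round this maximum up to a multiple $\theta$ of $1/n$. Then $s^j\in Z_j(\theta)$ for all $j\ne k$, and $N_k(s)\ge e^{n\theta+n^{4/5}-O(n^{3/5})}$. For given $k$ and $\theta$, Lemma 2 bounds the probability of this by $e^{-n^{4/5}+O(n^{3/4})}$. There are only $O(n)$ choices of $(k,\theta)$. ∎

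### A.4 Proof of Theorem 2

Extend $u$ bilinearly to differences of policies. It is antisymmetric, so $u(y,y)=0$ for every such argument $y$.

**Step 1: the logit path.** If $z=L(\beta h(y))$, expanding the divergence shows that every policy $x$ satisfies
$$
\beta\,u(z-x,y)=H(x)-H(z)+\mathrm{KL}(x\|z). \tag{5}
$$
A fixed point $x_\beta$ exists by Brouwer's theorem. Take fixed points at parameters $\beta\le\gamma$, and write $H_\beta=H(x_\beta)$. Two applications of (5) give
$$
\begin{aligned}
\gamma\,u(x_\gamma,x_\beta)&=H_\beta-H_\gamma+\mathrm{KL}(x_\beta\|x_\gamma),\\
-\beta\,u(x_\gamma,x_\beta)&=H_\gamma-H_\beta+\mathrm{KL}(x_\gamma\|x_\beta).
\end{aligned}
$$
Adding these and using Pinsker's inequality, we obtain
$$
(\gamma-\beta)\,u(x_\gamma,x_\beta)\ge\|x_\gamma-x_\beta\|^2 .
$$
This proves uniqueness, and also $u(x_\gamma,x_\beta)\ge0$. Since $u(x_\gamma,x_\beta)=u(x_\gamma-x_\beta,x_\beta)\le\|x_\gamma-x_\beta\|$, the path is Lipschitz. The two identities further yield
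$$
\tfrac12\|x_\gamma-x_\beta\|^2\le H_\beta-H_\gamma\le\gamma\,u(x_\gamma,x_\beta). \tag{6}
$$
In particular, $H_\beta$ is continuous and nonincreasing.

**Step 2: neighborhoods of the path.** Put $b=\min\{\lambda,\beta_*\}$, $\varepsilon=n^{-1/10}$ and $\tau=n^{-1/25}$. For $\beta\in[0,b]$, let
$$
T_\beta=\{s:d(s,x_\beta)\le\tau\}.
$$
By Theorem 1, outside an event of probability $e^{-n^{3/4}}$, the draw $s$ is an $\varepsilon$-logit equilibrium with some rationality $\beta$. If $\beta>b$, then $\lambda>\beta_*$ and
$$
\operatorname{Expl}(s)\le(\log A)/\beta_*+\varepsilon. \tag{7}
$$
If $\beta\le b$, let $z=L(\beta h(s))$. Apply (5) once to the response $z$ and once to the response $x_\beta$, and add. This gives
$$
\|z-x_\beta\|^2\le\beta\,u(z-x_\beta,s-x_\beta)=\beta\,u(z-x_\beta,s-z)\le2\beta\varepsilon .
$$
Hence $d(s,x_\beta)\le\varepsilon+\sqrt{2b\varepsilon}\le\tau$, so $s\in T_\beta$.

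**Step 3: a lower bound for each neighborhood.** We claim that
$$
\sum_{s\in T_\beta}\frac1{R(s)}\ge\frac14n^{-1/100}\qquad\text{for all }\beta\in[0,b]. \tag{8}
$$
Write $x=x_\beta$, so that $x(z)=e^{\beta nu(z,x)}/Z$ for a normalizing constant $Z$. Antisymmetry gives
$$
u(z,s)=u(z,x)-u(s,x)+u(z-x,s-x).
$$
Since $\beta\le\lambda$, (1) implies $\rho(D)\le e^{\beta nD}$. Therefore
$$
R(s)\le\sum_ze^{\beta nu(z,s)}=\frac1{x(s)}\,\mathbb E_{z\sim x}\,e^{\beta nu(z-x,s-x)} .
$$
Let $\xi=h(s)-h(x)$ and $Q(s)=\sum_t\max_a\xi_t(a)^2$. Hoeffding's lemma, applied to each type, bounds the last expectation by $e^{\beta^2Q(s)/2}$. Thus
$$
1/R(s)\ge x(s)\,e^{-\beta^2Q(s)/2}.
$$

Now draw $s\sim x$. Each $\xi_t(a)$ is a centered average of $n$ independent variables in $[-1,1]$. It is sub-Gaussian with variance proxy $1/n$, so $\mathbb Ee^{n\xi_t(a)^2/4}\le\sqrt2$. Jensen's inequality gives $\mathbb EQ\le4\log(\sqrt2A)\le6\log A$.

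By Markov's inequality and (2), with $x$-probability at least $1/4$ we have both $Q(s)\le12\log A$ and $s\in T_\beta$. The sum in (8) is therefore at least $\frac14e^{-6\beta^2\log A}$. The definition of $\beta_*$ gives (8).

**Step 4: growth along the path.** Put $\Delta=3\beta_*\tau$ and $\ell=\lfloor n^{3/100}\rfloor$. For $0\le i\le\ell$, define the increasing sets
$$
U_i=\bigcup\big\{T_\beta:\ \beta\in[0,b],\ H_\beta\ge H_b+(\ell-i)\Delta\big\}.
$$
We show that $\pi(U_0)$ is small, and may assume that $U_0$ is nonempty. By continuity, there are $\gamma_i\in[0,b]$ with $H_{\gamma_i}=H_b+(\ell-i)\Delta$.

Let $i<\ell$ and $s\in T_{\gamma_{i+1}}$. Let $s'\in T_\beta$, where $T_\beta$ is one of the sets forming $U_i$. By (6),
$$
u(s,s')\ge u(x_{\gamma_{i+1}},x_\beta)-2\tau\ge\Delta/\beta_*-2\tau>0 .
$$
So $s$ beats every member of $U_i$. It follows that $s\notin U_i$ and that $w(s)\ge\pi(U_i)/m$. Lemma 1 and (8) give
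$$
\pi(U_{i+1})\ge\pi(U_i)+\sum_{s\in T_{\gamma_{i+1}}}\frac{w(s)}{R(s)}\ge\Big(1+\frac{n^{-1/100}}{4m}\Big)\pi(U_i).
$$
Since $\pi(U_\ell)\le1$, we conclude that $\pi(U_0)\le e^{-\Omega(n^{1/50})}$.

If $s\in T_\beta\setminus U_0$, then $H_\beta-H_b<\ell\Delta\le3\beta_*n^{-1/100}$. By (6),
$$
d(s,x_b)\le\tau+\sqrt{6\beta_*}\,n^{-1/200}\le n^{-1/250}.
$$
When $\lambda\le\beta_*$, this proves the first assertion. When $\lambda>\beta_*$, it gives $\operatorname{Expl}(s)\le(\log A)/\beta_*+n^{-1/250}$, and (7) gives the same bound for the remaining nonexceptional draws. The second assertion follows because $\sqrt{600}<24.5$.

Finally, $\operatorname{Expl}(\pi)\le\mathbb E_\pi\operatorname{Expl}(s)$ by convexity. The exceptional draws contribute at most $e^{-n^{1/60}}$, which the constant $25$ absorbs. ∎

### A.5 Proof of Proposition 2

We add to Example 1 a side game that obscures small payoff differences.

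**The game.** For $W\in\{\pm1\}^{n\times n}$, call $\omega\in\{\pm1\}^n$ *good* if at least $n/8$ coordinates of $W\omega$ have absolute value at least $\sqrt n/2$. By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation in absolute value with probability at least $3/16$. For uniformly random $W$, Hoeffding's inequality then shows that a fixed $\omega$ is bad with probability at most $e^{-n/128}$. Fix a matrix $W$ for which at most this fraction of vectors is bad.

Plans are triples $(a,\sigma,\omega)\in\{1,2,3\}\times\{\pm1\}^2$, and
$$
g^1=-g^2=\tfrac13\big(G_0(a,a')+W_{tt'}\sigma\omega'-W_{t't}\sigma'\omega\big).
$$
Let $p(s)$ be the frequency vector of the first components of $s$, and let $\sigma_s,\omega_s$ be its two sign vectors. Then
$$
3n\,u(z,s)=n\,p(z)^\top G_0p(s)+\tfrac1n\sigma_z^\top W\omega_s-\tfrac1n\sigma_s^\top W\omega_z. \tag{9}
$$

Put $p^*=(\frac12,\frac14,\frac14)$ and $\Gamma(p)=(G_0p)_1-(G_0p)_2$. Since $p^{*\top}G_0p=0$, we have $\Gamma(p)\le4\max_a(G_0p)_a$. An opponent can cancel the side game by copying the distribution of the signs. Every mixed strategy $x$ with mean frequency vector $p$ therefore satisfies
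$$
\operatorname{Expl}(x)\ge\tfrac13\max_a(G_0p)_a\ge\Gamma(p)/12. \tag{10}
$$
By Theorem 2, (10) and the uniqueness of $p^*$, we have $\|p(s)-p^*\|_1\le1/100$ with probability $1-O(1/n)$.

**Strategies with small $\Gamma$.** Set $j=\lceil10\log n\rceil$, $r=\lfloor(\log n)/3\rfloor$ and $\theta=\sqrt r/(16j)$. Fix a frequency vector $p$ with $\|p-p^*\|_1\le1/100$ and $\Gamma(p)\le\theta$. There are $4^nC(p)$ strategies $s$ with $p(s)=p$.

Obtain $q$ from $p$ by moving mass $j/n$ from action 1 to action 2. Then
$$
C(q)\ge(3/2)^jC(p)\ge n^4C(p),\qquad n\,q^\top G_0p=-j\Gamma(p)\ge-\sqrt r/16 .
$$
Suppose that $\omega_s$ is good, and draw $\sigma_z,\omega_z$ uniformly. Among the large coordinates of $W\omega_s$, choose $r$ disjoint groups of size at least $n/(16r)$. Each group contributes to $\frac1n\sigma_z^\top W\omega_s$ a Rademacher sum of variance at least $1/(64r)$. This contribution is at least $1/(16\sqrt r)$ with probability at least $3/32$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$, and so does the last term of (9).

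These events are independent. Hence a uniformly random $z$ with $p(z)=q$ has $u(z,s)\ge0$ with probability at least $\frac14(3/32)^r\ge1/(4n)$. It follows that $R(s)\ge n^34^nC(p)/(4m)$.

If $\omega_s$ is bad, take $p(z)=p$ instead. The symmetry of the side terms gives $R(s)\ge4^nC(p)/(2m)$.

By Lemma 1, $\pi(p(s)=p)\le4m/n^3+2me^{-n/128}$. There are $O(n^2)$ frequency vectors, so $\Gamma(p(s))>\theta$ with probability $1-O(1/n)$. As $\Gamma$ is linear and bounded, (10) gives
$$
\operatorname{Expl}(\pi)\ge\theta/12-O(1/n)=\Omega(1/\sqrt{\log n}).\qquad∎
$$

### A.6 Proof of Corollary 1

Let $p^*$ be the maximum-entropy equilibrium. It is unique because the equilibrium set is convex and $H$ is strictly concave. For every $s$, we have $p^{*\top}Gp(s)\ge0$.

Round the coordinates of $p^*$ down to multiples of $1/n$, and assign the remaining mass to a best response to $p(s)$. The resulting vector $q$ satisfies $q^\top Gp(s)\ge0$ and $\|q-p^*\|_1\le2A/n$. Thus $R(s)\ge C(q)/m=e^{nH(p^*)-o(n)}$, uniformly in $s$. By Lemma 1,
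$$
\pi(p(s)=p)\le e^{n(H(p)-H(p^*))+o(n)} .
$$
There are polynomially many frequency vectors, so $H(p(s))\ge H(p^*)-o(1)$ with probability tending to one. Theorem 2 gives $\max_a(Gp(s))_a\to0$ in probability. By compactness, these two properties force $p(s)\to p^*$ in probability. ∎

### A.7 Proof of Corollary 2

Define
$$
\psi(y)=\max_x\{\lambda u(x,y)+H(x)\}=\frac1n\sum_t\log\sum_ae^{\lambda h(y)_t(a)},\qquad\Phi(y)=\psi(y)-H(y).
$$
Taking $x=x_\lambda$ and using (5) gives $\Phi(y)\ge\mathrm{KL}(y\|x_\lambda)$.

Let $z=L(\lambda h(y))$ and $y'=y+\theta(z-y)$, where $\theta\in[0,1]$. Hoeffding's lemma gives
$$
\psi(y')\le\psi(y)-\theta\lambda u(z,y)+2\lambda^2\theta^2=(1-\theta)\psi(y)+\theta H(z)+2\lambda^2\theta^2 .
$$
By concavity of $H$, it follows that $\Phi(y')\le(1-\theta)\Phi(y)+2\lambda^2\theta^2$. Hoeffding's lemma also gives $\Phi(y_1)\le\lambda^2/2$ for the uniform policy $y_1$.

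Taking $\theta=1/T$ at step $T$ and summing, we get $T\Phi(y_T)\le2\lambda^2(1+\log T)$. Pinsker's inequality then gives $\|y_T-x_\lambda\|\le2\lambda\sqrt{(1+\log T)/T}$. Theorem 2 and convexity give $d(\pi,x_\lambda)\le2n^{-1/250}$. ∎

### A.8 Proof of Proposition 3

Here $M^1=(\bar a\bar c+\bar b)/2$, and $\bar a\ne0$ because $n$ is odd. Fix $\theta\in(0,1)$, and let
$$
Z_1=\{s^1:\max(|\bar a|,|\bar b|)\ge\theta\},\qquad Z_2=\{s^2:|\bar c|\ge\theta\}.
$$
By Hoeffding's inequality, each set has at most $4^{n+1}e^{-n\theta^2/2}$ elements. The fraction of sign vectors with mean at least $\theta/3$ is at least $e^{-n\theta^2/9-o(n)}$. This holds because a sign with mean $v$ has divergence at most $v^2$ from a uniform sign.

If $\bar c\operatorname{sign}(\bar a)>-\theta/3$, player 2 therefore has at least $4^ne^{-n\theta^2/9-o(n)}$ strictly better responses. By Lemma 2, outside an event of probability $o(1)$,
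$$
s^1\in Z_1\quad\Longrightarrow\quad\bar c\operatorname{sign}(\bar a)\le-\theta/3 .
$$

Suppose that the inequality on the right holds, and that $s$ is an $\varepsilon$-logit equilibrium with $\varepsilon=n^{-1/10}$. Player 1 has regret at least $\theta/6$, so $\beta_1<\infty$. The plan-frequency tests give
$$
|\bar a-\tanh(\beta_1\bar c/2)|\le4\varepsilon,\qquad|\bar b-\tanh(\beta_1/2)|\le4\varepsilon .
$$
Since $\bar a$ and $\bar c$ have opposite signs, the first inequality implies $|\bar a|\le4\varepsilon$ and $\tanh(\beta_1\theta/6)\le4\varepsilon$. Hence $\beta_1=o(1)$ and $\bar b=o(1)$, so $s^1\notin Z_1$. By Theorem 1, $\pi(s^1\in Z_1)\to0$. As $\theta$ was arbitrary, $\bar a$ and $\bar b$ tend to zero in probability.

When $|\bar a|+|\bar b|<\theta/3$, every strategy of player 1 with averages satisfying $\bar a'\bar c\ge0$ and $\bar b'\ge\theta/3$ is a strict improvement. There are at least $4^ne^{-n\theta^2/9-o(n)}$ of these. Lemma 2 now gives $\pi(s^2\in Z_2)\to0$. ∎

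### A.9 Proof of Proposition 4

As $G$ has no pure equilibrium, every action is strictly beaten by another. Fix a nonuniform distribution $p$. We first find distributions $Q_b$, one for each action $b$, such that
$$
\sum_bp_bH(Q_b)>H(p),\qquad\sum_{a,b}p_bQ_b(a)G(a,b)>0. \tag{11}
$$
At $Q_b=p$, both relations hold with equality.

Suppose that $p$ has a zero coordinate. Choose a fully mixed $V_b$ that beats $b$, and set $Q_b=(1-\theta)p+\theta V_b$. The payoff is positive, and the entropy increases by order $\theta\log(1/\theta)$. So (11) holds for small $\theta>0$.

Suppose instead that $p$ has full support. Both expressions in (11) then have nonzero derivatives on the tangent space of the product of simplices at $Q_b=p$. They have a common direction of increase unless the derivatives are negatively proportional. That would mean $\log p_a=\beta G(a,b)+c_b$ for all $a,b$, with some $\beta>0$ and constants $c_b$. Taking $b$ to be a most likely action under $p$ would give $G(a,b)\le G(b,b)=0$ for all $a$, a contradiction. This proves (11).

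By continuity, the same $Q_b$ satisfy (11) with a uniform margin for all frequency vectors near $p$. Let $p(s)$ be such a vector. Consider the strategies $z$ whose frequencies on each set $\{t:s_t=b\}$ are a fixed rounding of $Q_b$. For large $n$ they all beat $s$, and there are at least $e^{n(H(p(s))+c)}$ of them, where $c>0$ depends only on $p$ and $G$.

By (1) and Lemma 1, this neighborhood of $p$ has $\pi$-probability at most $e^{-cn+O(\log n)}$, for every $\alpha$. Finitely many such neighborhoods cover any closed set of frequency vectors that excludes the uniform distribution. ∎
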